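# Four Restrictions Identify Present Bias and Naivety in Entropy-Regularized Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

An observer who infers rewards from behavior must also infer how the agent weighs the future. A standard model of human choice uses three parameters for this: a discount factor, a present bias, and the agent's belief about its own future bias. Fang and Wang (2015) claimed that exclusion restrictions generically identify all three, together with the reward, in stationary infinite-horizon problems. Abbring and Daljord (2020a) showed that the claim was vacuous and its proof incorrect, which reopened the question. In this work, we settle it using the correspondence between changes of dynamics and changes of reward in entropy-regularized reinforcement learning. We prove that four linear restrictions on the reward identify every agent satisfying an explicit non-degeneracy condition, for almost every dynamics. The result allows sparse transitions and multiple equilibria. Three restrictions leave finitely many candidate time preferences but can fail on an open set, and two leave infinitely many explanations. We also determine exactly which instances of Fang and Wang's model are generically identified.

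## Introduction

Inverse reinforcement learning (IRL) seeks the reward that explains an observed policy. Its usual behavioral model is an entropy-regularized agent, known in economics as the dynamic logit model (Rust 1987). That agent discounts exponentially. People, however, often give extra weight to the present and underestimate how much they will do so later (Laibson 1997; O'Donoghue and Rabin 2001). Someone who postpones a medical test may dislike the test, care little about the future, or wrongly expect to take it next year. These explanations call for different interventions, so it matters whether behavior can distinguish them.

A natural source of information is a variable that affects the dynamics but not the reward. This is called an *exclusion restriction*. Fang and Wang (2015) proposed using such restrictions to recover the reward and all three time-preference parameters of a partially naive agent. Abbring and Daljord (2020a) then showed that a model can satisfy Fang and Wang's notion of generic identification while being identified nowhere, and that the proof was also incorrect. To our knowledge, identification of this model has remained open. One difficulty is that a present-biased agent's Bellman equation need not be a contraction, so both the true agent and a competing explanation may have several solutions.

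We approach the problem through an idea of Adamczyk et al. (2023). They relate two tasks by a corrective value function and show that a change of dynamics acts on a solved task as a change of reward. That change depends on the dynamics only through the expected value of the next state. We apply this to two different agents who behave identically. The dynamics can be changed in a way that leaves the first agent unaffected, while the second can keep up only by changing its reward. Restrictions on the reward forbid most such changes. Counting the changes that remain shows that four restrictions suffice, and explicit constructions show that three do not.

## Prior Work

Without restrictions on the reward, even an exponential discount factor is unidentified (Magnac and Thesmar 2002). Abbring and Daljord (2020b) showed that an informative exclusion restriction confines it to a finite set. In IRL, Cao, Cohen, and Szpruch (2021) and Rolland et al. (2022) gave conditions for recovering a reward from several environments with known exponential discounting. Skalse and Abate (2025) studied the ambiguity of the reward under non-exponential discounting.

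The positive results on present bias that we know concern finite horizons. Abbring, Daljord, and Iskhakov (2018) treat sophisticated agents. Wang, Weiergraeber, and Xiao (2022) use a terminating action, and Mahajan, Michel, and Tarozzi (2020) use elicited beliefs. Heidhues and Strack (2021) prove non-identification in stopping problems with an unknown payoff distribution. We treat the stationary infinite-horizon model with an unknown degree of naivety, using only choice and transition probabilities.

Recovering rewards from choice probabilities goes back to Hotz and Miller (1993), and potential-based shaping to Ng, Harada, and Russell (1999). Proving generic identification by counting dimensions is also an established strategy (McManus 1992), and Fang and Wang's argument was an attempt of this kind. Our contribution is to show that the equations being counted are independent, and to control the cases in which they degenerate.

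## Preliminaries

The state space $\mathcal S$ is finite. Each state has a finite action set $\mathcal A(s)$ containing a reference action $0$. For dynamics $p$, write $pf(s,a)=\sum_{s'}p(s'|s,a)f(s')$. A subscript $s$, as in $r_s$ or $p_sf$, denotes the vector over actions at $s$. We set the temperature to one and absorb any prior policy into the reward. The symbol $\beta$ will denote present bias.

**Definition (Present-Biased Task).** A task consists of a reward $r$, dynamics $p$, and time preferences $\theta=(\beta,\hat\beta,\gamma)\in(0,1]^2\times(0,1)$. A solution is a function $V$ satisfying
$$
V(s)=\mathbb E_{a\sim\hat\pi}\big[r(s,a)-\log\hat\pi(a|s)+\gamma\,pV(s,a)\big],\qquad
\hat\pi(a|s)\propto e^{r(s,a)+\hat\beta\gamma\,pV(s,a)}.
$$
Its **behavior** is the policy $\pi(a|s)\propto e^{r(s,a)+\beta\gamma\,pV(s,a)}$.

The agent acts with bias $\beta$ and expects its future selves to act with bias $\hat\beta$. It is *sophisticated* if $\hat\beta=\beta$ and *naive* if $\hat\beta=1$. This is Fang and Wang's model, with the expected logit shock written as an entropy. Solutions exist by Brouwer's theorem, and we do not assume that they are unique.

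It is convenient to call $U=\beta\gamma V$ the solution. Let $\tau=\hat\beta/\beta$ and $L(v)=\log\sum_ae^{v_a}$. The behavior is then $\pi\propto e^{r+pU}$, and the defining equation becomes
$$
U(s)=\gamma\,G_\theta(r_s,p_sU),\qquad
G_\theta(v,y)=\beta L(v+\tau y)+(1-\hat\beta)\langle\nabla L(v+\tau y),y\rangle. \tag{1}
$$
Define the **static value** of a state as $w(s)=L(r_s)$. Then
$$
G_\theta(v,y+c\mathbf 1)=G_\theta(v,y)+c,\qquad G_\theta(r_s,0)=\beta w(s). \tag{2}
$$

Let $\mathcal D$ be the set of *decision states*, meaning those with at least two actions. The remaining *chance states* can represent absorbing outcomes, for example.

**Definition (Design).** A design specifies three sets.

- **Time preferences** lie in a semialgebraic set $\Theta$ of dimension $d\le3$.
- **Rewards** lie in an affine space $\mathcal R$. The differences of its elements are the functions $\kappa$ with $\kappa(\cdot,0)=0$ and $R\kappa=0$. Here $R$ is a matrix of rank $k$, with columns indexed by the pairs $(s,a)$, $a\neq0$. A state is *restricted* if one of its columns is nonzero.
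- **Dynamics** lie in a set $\mathcal P$ of dimension $m$. At a decision state, each row $p(\cdot|s,a)$ is an arbitrary distribution with a prescribed support $N(s)$. The rows at chance states are fixed.

Thus the reference rewards are known, as in Fang and Wang's model, and $k$ counts the further restrictions. We write $\ell=\min_{s\in\mathcal D}|N(s)\cap\mathcal D|$. The observer sees $p$ and $\pi$.

**Definition (Rival).** A rival of $(\theta,r)$ under $p$ is a different pair $(\theta',r')\in\Theta\times\mathcal R$ such that some solution of $(\theta',r',p)$ has the same behavior as some solution of $(\theta,r,p)$. A pair with no rival is **identified** under $p$.

A property is *generic* if it fails only on a set of lower dimension, in the sense recalled in the Appendix. Within $\mathcal P$, such a set is Lebesgue-null and nowhere dense. We always fix the true agent or measure genericity over the model's parameters. This avoids the defect found by Abbring and Daljord, which came from measuring it over data sets.

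## Change of Rewards

We first describe the rewards that allow one agent to imitate another. All proofs are given in the Appendix.

**Lemma 1.** *Let $U$ solve $(\theta,r,p)$ with behavior $\pi$, and let $\kappa(\cdot,0)=0$. The function $U'=U+\Phi$ solves $(\theta',r+\kappa,p)$ with behavior $\pi$ if and only if*
$$
\kappa(s,a)=p\Phi(s,0)-p\Phi(s,a) \tag{3}
$$
*and*
$$
U'(s)=\gamma'G_{\theta'}(r_s+\kappa_s,p_sU'). \tag{4}
$$
*Given (3), Equation (4) is equivalent to*
$$
\frac{U'(s)}{\gamma'}=\beta'\Big[r(s,0)-\log\pi(0|s)+pU'(s,0)+\log\mathbb E_{a\sim\pi}e^{(\tau'-1)pU'(s,a)}\Big]+(1-\hat\beta')\,\mathbb E_{a\sim\hat\pi'}\,pU'(s,a), \tag{5}
$$
*where $\hat\pi'\propto\pi e^{(\tau'-1)pU'}$.*

A rival's reward is therefore a shaped version of the true reward, with the corrective function $\Phi$ as its potential. As in Theorem 1 of Adamczyk et al. (2023), the policy of the solved task appears as the prior in the equation for the new one. Equation (5) involves only $\theta'$ and quantities known to the observer. Identification depends on whether a solution can also satisfy $R\kappa=0$.

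## Change of Dynamics

For an exponential agent, replacing $p$ by $q$ acts as the reward change $\gamma(q-p)V$ (Adamczyk et al. 2023, Theorems 8 and 9). Equation (1) likewise involves the dynamics only through $pU$. Agents with different value functions can therefore respond differently to the same change.

**Theorem 2.** *Suppose that $U$ and $U'$ satisfy (1), (3) and (4) for some $p\in\mathcal P$. Let $s$ be a decision state such that $\mathbf 1,U,\Phi$ are linearly independent on $N(s)$. Let $\bar\kappa$ be sufficiently close to $\kappa$ and differ from it only at pairs $(s,a)$ with $a\ne0$. Then there is $q\in\mathcal P$, differing from $p$ only at $s$, such that $U$ solves $(\theta,r,q)$ and $U'$ solves $(\theta',r+\bar\kappa,q)$, both with the original behavior.*

So the dynamics can move the imitator's reward in any direction while the true agent stays fixed. At such states, each restriction on the reward removes one dimension from the dynamics that permit imitation.

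This argument needs the future to matter to the true agent. Call a sequence of decision states with $s_{t+1}\in N(s_t)$ a *path*. We use the following condition.

**(A1)** From every decision state there start two infinite paths with different values of $\sum_t\gamma^tw(s_t)$.

When all states are decision states and all transitions are possible, (A1) says only that $w$ is not constant.

**Theorem 3.** *Let $\ell\ge2$ and fix $(\theta,r)$ satisfying (A1). There is a set $\mathcal P_0\subset\mathcal P$ of dimension less than $m$ with the following property. For every $\theta'\ne\theta$, the dynamics in $\mathcal P\setminus\mathcal P_0$ that admit a rival with time preferences $\theta'$ form a set of dimension at most*
$$
m-\min(k,\ell-2).
$$

The term $\ell-2$ accounts for rivals that violate the independence hypothesis of Theorem 2.

## Identifiability

Letting $\theta'$ vary restores at most $d$ dimensions. To recover the entire reward as well, we use one more condition.

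**(A2)** Every decision state lies on a path that starts at a restricted state.

**Theorem 4 (Identification).** *For parts (i) and (ii), fix any $(\theta,r)\in\Theta\times\mathcal R$ satisfying (A1).*

*(i) If $k\ge d+1$, $\ell\ge d+3$, and (A2) holds, then $(\theta,r)$ is identified under generic $p$.*

*(ii) If $k\ge d$ and $\ell\ge d+2$, then under generic $p$ the rivals have only finitely many distinct time preferences.*

*(iii) If $k<d$, then a generic triple $(\theta,r,p)$ has infinitely many rivals.*

For the full model, part (i) requires four restrictions and six successors per decision state, however large the state space is. Three restrictions suffice if the agent is known to be sophisticated, or known to be naive. No time preferences are discarded as non-generic. In particular, an exponential agent is distinguished from every present-biased one.

**Corollary 5.** *Consider two environments on the same state space, with at least six states, all of them decision states. Suppose that they share a reward with known reference values and nonconstant $w$. If their dynamics are drawn from a joint density, then almost surely the dynamics and the two behaviors determine $r$, $\beta$, $\hat\beta$ and $\gamma$.*

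**Remark 6.** The logit form is not essential. For other known shock distributions, Equation (1) holds with $L(v)=\mathbb E\max_a(v_a+\varepsilon_a)$, and the behavior is $\nabla L(r_s+p_sU)$. Suppose that the shocks are integrable with an everywhere positive density and that $L$ is real-analytic, as for nondegenerate Gaussian shocks. Then Theorem 4(i) holds for almost every $p$.

### Exclusion Restrictions

In the **Fang–Wang design**, $\mathcal S=\mathcal S_r\times\mathcal S_e$ with $|\mathcal S_e|\ge2$, and every state has $A\ge2$ actions. The reward does not depend on the coordinate in $\mathcal S_e$, and $r(\cdot,0)=0$. All transitions are possible, and $\Theta$ consists of all time preferences with $\beta\le\hat\beta$. The number of restrictions is
$$
k=(A-1)\,|\mathcal S_r|\,(|\mathcal S_e|-1).
$$

**Theorem 7.** *In the Fang–Wang design, $(\theta,r)$ is identified for generic $(\theta,r,p)$ if and only if*
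$$
|\mathcal S_r|\ge2,\qquad|\mathcal S|\ge6,\qquad k\ge4. \tag{6}
$$
*If (6) holds, a given pair $(\theta,r)$ is identified under generic $p$ exactly when $w$ is nonconstant. If (6) fails, identification fails on a nonempty open set of triples.*

Having more equations than unknowns is thus not sufficient by itself. With four states, identification fails on an open set even when the number of actions, and hence of restrictions, is arbitrarily large.

## Discussion

We have shown that stationary choice data can separate impatience, present bias and naivety, and we have found the number of restrictions needed. Theorem 7 decides every instance of the model in which the question was raised. Theorem 4 also covers sparse transitions, absorbing states and arbitrary linear reward models.

The relation between dynamics and rewards was introduced to transfer a solution between environments. Here it shows that a false explanation transfers differently from the true one, so the two can agree only in exceptional environments.

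## Limitations and Future Work

Our conclusions hold for generic dynamics on a prescribed support. They do not decide identification for a particular kernel, or for families whose rows are fixed or tied together at decision states, as in renewal and stopping models. Outside the Fang–Wang design, we do not claim that $\ell\ge d+3$ is the weakest possible condition.

We assume that the reference rewards and the shock distribution are known. We also work with exact choice probabilities. The sample size needed to estimate naivety may be large near the exceptional set, and bounding it is a natural next step.

## Appendix Overview

We collect the tools used for counting dimensions and then prove the results in the order stated.

## Proofs

### Tools

All sets below are definable in the real field with exponentiation, which is o-minimal (Wilkie 1996). We use these standard properties of definable sets (van den Dries 1998, Chapters 3, 4 and 7).

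- The dimension of a finite union is the largest dimension of its members. Projection does not increase dimension. A nonempty set has dimension zero exactly when it is finite.
- If $X$ projects onto $Y$ with all fibers of dimension at most $j$, then $\dim X\le\dim Y+j$. If all fibers have dimension at least $j$, then $\dim X\ge\dim Y+j$. The points whose fibers have a given dimension form a definable set.
- A subset of $\mathbb R^j$ has dimension less than $j$ exactly when its interior is empty. It is then null and nowhere dense. This applies to level sets of nonconstant definable analytic functions on $\mathbb R^j$.

**Lemma 8.** *Let $F\subseteq\mathcal S$. For each $s\notin F$, fix a number $c_s$ and a distribution $\mu_s$ on $\mathcal S$. The solutions of*
$$
f(s)=c_s+\gamma\,\mu_sf\qquad(s\notin F)
$$
*form an affine space with coordinates $f|_F$. If $s_1\in F$ and $s_2\ne s_1$, then the equation $f(s_1)=f(s_2)$ lowers its dimension by one.*

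*Proof.* Given $f|_F$, the system is a contraction in the remaining coordinates. Consider the homogeneous solution equal to $1$ at $s_1$ and $0$ elsewhere on $F$. It is at most $\gamma$ outside $F$, so it takes different values at $s_1$ and $s_2$. ∎

Write $n=|\mathcal D|$ and $A_s=|\mathcal A(s)|$. Let $m_s$ be the dimension of the set of admissible rows at $s$, so that $m=\sum_{s\in\mathcal D}m_s$. For each decision state, fix a successor $\nu(s)\in N(s)\cap\mathcal D$.

### Proof of Lemma 1

The two behaviors agree at $s$ exactly when $\kappa_s+p_s\Phi$ is a constant vector. Since $\kappa(s,0)=0$, this is (3). Equation (4) is (1) for the second task. Given (3),
$$
r_s+\kappa_s+p_sU'=\log\pi_s+\big[r(s,0)-\log\pi(0|s)+pU'(s,0)\big]\mathbf 1.
$$
Add $(\tau'-1)p_sU'$ to both sides and substitute into the definition of $G_{\theta'}$ to obtain (5). ∎

### Proof of Theorem 2

Hold $U$ and $\Phi$ fixed, and regard the rows at $s$ as variables. Write
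$$
p_sU=y_0\mathbf 1+x,\qquad p_s\Phi=\phi_0\mathbf 1-\kappa_s,
$$
where $x$ and $\kappa_s$ vanish at action $0$. By (2), Equations (1) and (4) at $s$ become
$$
y_0=\frac{U(s)}{\gamma}-G_\theta(r_s,x), \tag{7}
$$
$$
y_0+\phi_0=\frac{U'(s)}{\gamma'}-G_{\theta'}(r_s+\kappa_s,x-\kappa_s). \tag{8}
$$
The equations at other states do not involve these rows.

By the independence hypothesis, the $2A_s$ numbers $(y_0,x,\phi_0,\kappa_s)$ are part of an affine coordinate system for the rows at $s$. Replace $\kappa_s$ by $\bar\kappa_s$, define $\phi_0$ by (8), and keep all other coordinates. For a small change, the new rows remain positive on $N(s)$. Both equations hold, and the behavior is unchanged because $p_sU$ is unchanged. ∎

### Proof of Theorem 3

**Step 1: the exceptional set.** Let $\mathcal P_0$ be the set of dynamics for which some solution $U$ of the true task is constant on $N(s)$ for some $s\in\mathcal D$. We show that $\dim\mathcal P_0<m$.

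For nonempty $C\subseteq\mathcal D$, let $X_C$ be the set of pairs $(U,p)$ satisfying (1) for which $C$ is exactly the set of such states. Suppose that $X_C$ is nonempty. By (2), its elements satisfy
$$
U(s)=\beta\gamma w(s)+\gamma U(s')\qquad(s\in C,\ s'\in N(s)). \tag{9}
$$
If no path left $C$, every infinite path from $s\in C$ would have discounted static value $U(s)/(\beta\gamma)$, contradicting (A1). Hence some $s\in C$ has a successor $s_1\in\mathcal D\setminus C$. It has another successor $s_2$, and $U(s_1)=U(s_2)$.

Apply Lemma 8 with $F=\mathcal D\setminus C$, using (9) with $s'=\nu(s)$ on $C$, and $U(s)=\beta\gamma w(s)+\gamma p_sU$ at chance states. The possible $U$ form a set of dimension at most $n-|C|-1$.

For each such $U$ and each $s\in\mathcal D\setminus C$, the numbers $(y_0,x)$ are part of an affine coordinate system for the rows at $s$. Equation (7) therefore removes one dimension at each of these states. It follows that
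$$
\dim X_C\le(n-|C|-1)+m-(n-|C|)=m-1.
$$
Projecting and taking the union over $C$ proves the claim.

**Step 2: the rows at one state.** Fix $\theta'$, allowing $\theta'=\theta$ in this step and the next. Fix $U$ and $\Phi$, with $U$ nonconstant on $N(s)$ for every $s\in\mathcal D$. Let $\mathcal F_s$ be the set of rows at $s$ satisfying (7) and (8). Every decision state has one of three types.

*Type I: $\mathbf 1,U,\Phi$ are independent on $N(s)$.* Use the coordinates from the proof of Theorem 2. Equations (7) and (8) determine $y_0$ and $\phi_0$ from the other coordinates. The subset of $\mathcal F_s$ with a prescribed $\kappa_s$ thus has dimension at most $m_s-2-(A_s-1)$.

At all other states, $\Phi=\alpha U+b$ on $N(s)$ for some constants $\alpha$ and $b$. Then $\kappa_s=-\alpha x$ and $\phi_0=\alpha y_0+b$. Equation (7) determines $y_0$, and eliminating it from (8) gives
$$
h(x)=\frac{U'(s)}{\gamma'}-(1+\alpha)\frac{U(s)}{\gamma}-b, \tag{10}
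$$
where
$$
h(x)=G_{\theta'}\big(r_s-\alpha x,(1+\alpha)x\big)-(1+\alpha)G_\theta(r_s,x).
$$
The function $h$ is analytic, so $\dim\mathcal F_s\le m_s-2$ whenever it is nonconstant.

*Type II: $\alpha\ne0$.* Let $\sigma=\nabla L(r_s)$. At $(r_s,0)$, the gradients of $G_\theta$ in its two arguments are $\beta\sigma$ and $\sigma$. For $a\ne0$, this gives
$$
\partial_ah(0)=-\alpha\beta'\sigma_a\ne0.
$$
Hence $\dim\mathcal F_s\le m_s-2$.

*Type III: $\alpha=0$, so that $\Phi$ is constant on $N(s)$.* Fix $a\ne0$ and expand $L(r_s+te_a)=\sum_jc_jt^j$ near zero. This function has a bounded, nonconstant derivative on $\mathbb R$. It is therefore not a polynomial, and infinitely many $c_j$ are nonzero. For $j\ge1$, the coefficient of $t^j$ in $G_\theta(r_s,te_a)$ is
$$
c_j\,\tau^{j-1}\big(j-(j-1)\hat\beta\big).
$$
If $h$ is constant, these coefficients agree for $\theta$ and $\theta'$. Cancel $c_j$ and take $j$th roots as $j\to\infty$ along the nonzero coefficients. This gives $\tau=\tau'$, and then $\hat\beta=\hat\beta'$.

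Consequently $\dim\mathcal F_s\le m_s-2$ unless $(\beta',\hat\beta')=(\beta,\hat\beta)$. In that case $h=0$ and $\dim\mathcal F_s\le m_s-1$. By (10), $\mathcal F_s$ is then empty unless
$$
\frac{\Phi(s)}{\gamma'}+\Big(\frac1{\gamma'}-\frac1\gamma\Big)U(s)=\Phi(\nu(s)). \tag{11}
$$

**Step 3: adding the restrictions.** Consider the triples $(U,\Phi,p)$ that satisfy (1), (3), (4) and $R\kappa=0$, with $U$ nonconstant on every $N(s)$, $s\in\mathcal D$. By Lemma 1, they account for all rivals with preferences $\theta'$ outside $\mathcal P_0$. Partition the triples according to the types of the decision states, and let $X$ be one of the finitely many parts.

The equations at chance states determine $U$ and $U'$ from their values on $\mathcal D$, by Lemma 8. Let $Y\subseteq\mathbb R^{2n}$ be the projection of $X$ to $(U|_{\mathcal D},\Phi|_{\mathcal D})$. Let $J$ be the set of Type III states if $(\beta',\hat\beta')=(\beta,\hat\beta)$, and let $J$ be empty otherwise. Let $k_I$ be the rank of the columns of $R$ at Type I states.

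Over a point of $Y$, choose the dynamics in three stages.

1. The rows at states of Types II and III contribute at most $\sum_{\mathrm{II,III}}(m_s-2)+|J|$ dimensions. They fix $\kappa$ at those states.
2. Because $R\kappa=0$, the values of $\kappa$ at Type I states contribute at most $\sum_{\mathrm I}(A_s-1)-k_I$ dimensions.
3. The rows at Type I states then contribute at most $\sum_{\mathrm I}\big(m_s-2-(A_s-1)\big)$ dimensions.

Adding these bounds gives
$$
\dim X\le\dim Y+m-2n+|J|-k_I. \tag{12}
$$

**Step 4: conclusion.** Now let $\theta'\ne\theta$. There are three cases.

- *All states have Type I.* Then $J=\emptyset$ and $k_I=k$, so $\dim X\le m-k$.
- *Some state has Type III.* Then $\Phi$ is constant on at least $\ell$ decision states. If $J$ is nonempty, then $\gamma'\ne\gamma$, and (11) determines $U|_J$ from $\Phi|_{\mathcal D}$. In either case $\dim Y\le2n-|J|-(\ell-1)$, so $\dim X\le m-(\ell-1)$.
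- *No state has Type III, and some state has Type II.* Then $J=\emptyset$. On at least $\ell$ decision states, $\Phi$ lies in the span of $\mathbf 1$ and $U$. Hence $\dim Y\le2n-(\ell-2)$, and $\dim X\le m-(\ell-2)$.

Projecting to $\mathcal P$ completes the proof. ∎

### Proof of Theorem 4

**Rivals with different time preferences.** Let $Z$ be the set of pairs $(\theta',p)$ such that $\theta'\in\Theta\setminus\{\theta\}$, $p\notin\mathcal P_0$, and a rival with preferences $\theta'$ exists under $p$. Theorem 3 gives
$$
\dim Z\le d+m-\min(k,\ell-2).
$$
In part (ii) this is at most $m$. The dynamics with infinite fibers therefore form a set of dimension less than $m$, which proves (ii). In part (i) it is at most $m-1$, so under generic $p$ every rival has $\theta'=\theta$.

**Rivals with the same time preferences.** Such a rival has $\kappa\ne0$. Use Step 3 above with $\theta'=\theta$. Here $J$ is the set of Type III states. Since $\kappa$ vanishes at these states, we need only consider parts with $J\ne\mathcal D$.

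Equation (11) becomes $\Phi(s)=\gamma\Phi(\nu(s))$ on $J$, and $\Phi(s)=\gamma p_s\Phi$ at chance states. By Lemma 8, $\Phi$ ranges over at most $n-|J|$ dimensions, so $\dim Y\le2n-|J|$. Each of the following cases lowers the resulting bound in (12) to $m-1$.

- *Some state has Type II.* Given $\Phi$, the values of $U$ on at least three decision states lie in the span of $\mathbf 1$ and $\Phi$. This lowers the bound on $\dim Y$.
- *Some state in $J$ has a successor $s_1\in\mathcal D\setminus J$.* Then $\Phi(s_1)=\Phi(s_2)$ for another successor $s_2$. Lemma 8 lowers the bound on $\dim Y$.
- *Neither holds.* Then $\mathcal D\setminus J$ consists of Type I states, and no path leaves $J$. By (A2), some restricted state lies outside $J$. Hence $k_I\ge1$.

These rivals therefore exist only for a lower-dimensional set of dynamics, which proves (i).

**Too few restrictions.** Consider the tuples $(\theta,r,p,\pi)$ in which $\pi$ is a behavior of the task and only finitely many pairs in $\Theta\times\mathcal R$ produce $\pi$ under $p$. Their projection to $(p,\pi)$ has finite fibers. They therefore form a set of dimension at most
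$$
m+\sum_s(A_s-1)=m+\dim\mathcal R+k.
$$
If $k<d$, this is less than the dimension of $\Theta\times\mathcal R\times\mathcal P$. Projecting to $(\theta,r,p)$ proves (iii). ∎

### Proof of Corollary 5

Take the disjoint union of the two environments, with $N(s)$ the copy containing $s$. Equality of the rewards gives $k\ge6$ and makes every state restricted. We have $\ell\ge6$, and (A1) holds because $w$ is nonconstant on each copy. The dynamics have full support on each copy almost surely, so Theorem 4(i) applies. ∎

### Proof of Remark 6

A positive density makes $L$ strictly convex modulo constant vectors. Equal behaviors therefore still imply (3). The remaining steps use only that $L$ is analytic, commutes with adding constants, and has positive partial derivatives, and that $t\mapsto\partial_aL(r_s+te_a)$ is bounded and nonconstant. These properties hold under the stated assumptions.

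Restrict $U$, $\Phi$ and $\theta'$ to compact boxes, with $\beta'$ and $\gamma'$ bounded away from zero. The sets in Steps 1 and 3 are then definable using restricted analytic functions, which also form an o-minimal structure (van den Dries 1986). The same counts give a null exceptional set for each box, and countably many boxes suffice. ∎

### Proof of Theorem 7

Write $\lambda=\beta\gamma/(1-\gamma)$, so that $\gamma=\lambda/(\lambda+\beta)$.

**Sufficiency.** Under (6), we have $k\ge4$ and $\ell\ge6$, and every state is restricted. Theorem 4(i) applies whenever $w$ is nonconstant. Since $|\mathcal S_r|\ge2$, this holds for generic $r$. The fiber dimension bound then gives identification for generic triples.

**Constant static value.** If $w$ is constant, then $U\equiv\lambda w$ solves (1) for every $\theta$ and $p$. Its behavior is proportional to $e^r$, regardless of $\theta$. Identification therefore fails under all dynamics. This covers every design with $|\mathcal S_r|=1$.

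The remaining designs violating (6) are:

- $|\mathcal S_r|=|\mathcal S_e|=2$ and $A=2$;
- $|\mathcal S_r|=3$, $|\mathcal S_e|=2$ and $A=2$;
- $|\mathcal S_r|=|\mathcal S_e|=2$ and $A\ge3$.

The first has $k=2$ and is covered by Theorem 4(iii).

For the other two, we start from dynamics $p^\circ$ in which states $1$ and $2$ are absorbing and every other state leads only to lower-numbered states. The Jacobian of (1) in $U$ is triangular, with diagonal entries $1-\gamma$ or $1$. The same holds for (4) in $U'$, with $\gamma'$ in place of $\gamma$, after substituting (3). By the implicit function theorem, both solutions extend analytically to nearby parameters, including dynamics with full support.

**Six states and three restrictions.** Let the pairs sharing a reward be $\{1,3\}$, $\{2,4\}$ and $\{5,6\}$. Choose rewards with $w(2)-w(1)=1$. Under $p^\circ$, both actions lead from $3$ to $2$ and from $4$ to $3$. At states $5$ and $6$, action $0$ leads to $1$ and action $1$ leads to $2$. Choose $\theta$ and $\theta'_*$ in the interior of $\Theta$ with $\gamma\ne\gamma'_*$.

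Define linear functionals that vanish on constants:
$$
F_1f=f(2)-f(1),\qquad F_2f=f(3)-f(1),
$$
$$
F_3f=f(4)+f(3)-f(2)-f(1),\qquad F_4f=f(5)-f(1).
$$
At $p^\circ$, we have $\kappa=0$ on states $1,\dots,4$. Solving (1) and (4) there gives
$$
F_j\Phi=\lambda'(\gamma')^{j-1}-\lambda\gamma^{j-1},\qquad j=1,2,3.
$$
Use $(\lambda',\gamma',\hat\beta')$ as coordinates for $\theta'$. The arguments of $G_{\theta'}$ at state $5$ do not depend on $\hat\beta'$. Direct differentiation gives
$$
\partial_{\hat\beta}G_\theta(v,y)=\frac{1-\hat\beta}{\beta}\operatorname{Var}_{a\sim\nabla L(v+\tau y)}(y_a). \tag{13}
$$
Hence $\partial_{\hat\beta'}F_4\Phi>0$ at $\theta'_*$. The Jacobian of $(F_1\Phi,F_2\Phi,F_4\Phi)$ in $\theta'$ is triangular and nonsingular there.

Let $F_0=(\gamma'_*)^2F_1-2\gamma'_*F_2+F_3$. Then
$$
F_0\Phi=\lambda'(\gamma'-\gamma'_*)^2-\lambda(\gamma-\gamma'_*)^2,
$$
which is nonzero at $\theta'_*$ and has zero gradient there. Subtract suitable multiples of $F_0$ from $F_1,F_2,F_4$. This gives zero-sum vectors $v_1,v_2,v_3$ such that the system $\langle v_j,\Phi\rangle=0$ has a root at $\theta'_*$ with nonsingular Jacobian.

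Define $p^\epsilon$ by mixing each row of $p^\circ$ with the uniform distribution, with weight $M\epsilon$ on the latter. Then add $\epsilon v_j$ to the row of action $1$ at the first state of the $j$th pair. For large fixed $M$ and small $\epsilon>0$, these are valid dynamics with full support. By (3), the three exclusion restrictions under $p^\epsilon$ are exactly
$$
\epsilon\langle v_j,\Phi\rangle=0,\qquad j=1,2,3.
$$
After division by $\epsilon$, the implicit function theorem gives a nonsingular root near $\theta'_*$ for small $\epsilon$. Fix one such $\epsilon$. The root persists under all small changes of $(\theta,r,p)$ within the design, and it remains different from $\theta$. Lemma 1 supplies a rival throughout this open set.

**Four states and at least three actions.** Let the pairs sharing a reward be $\{1,3\}$ and $\{2,4\}$. We construct a rival with the same reward. Take
$$
(\beta,\hat\beta)=(0.3,0.9),\qquad(\beta',\hat\beta')=(0.2,0.3),
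$$
so that $\tau=3$ and $\tau'=3/2$. For scalar $x$, define
$$
\psi_\theta(x)=\beta\log\cosh(\tau x)+(1-\hat\beta)x\tanh(\tau x),\qquad
\chi=\frac{\psi_\theta-\psi_{\theta'}}{\beta-\beta'}.
$$
Near zero, $\psi_\theta(x)=\tfrac12\tau(2-\hat\beta)x^2+O(x^4)$, so $\chi(x)>0$ for small $x>0$. As $x\to\infty$, $\chi(x)\to-\log2$.

Consider the ratio
$$
\frac{\partial_{\beta'}\psi_{\theta'}-\chi}{\partial_{\hat\beta'}\psi_{\theta'}}. \tag{14}
$$
Its denominator is positive on $(0,\infty)$ by (13), so it is analytic there. If it were constant, $\psi_\theta$ would be a linear combination of $\psi_{\theta'}$ and its two parameter derivatives. These are holomorphic for $|x|<\pi/3$, whereas $\psi_\theta(it)\to-\infty$ as $t\uparrow\pi/6$. The ratio is therefore nonconstant. Choose $x_1,x_2>0$ at which it takes different values, with $\chi(x_1)>0>\chi(x_2)$.

Give both agents the same $\lambda$, which determines $\gamma$ and $\gamma'$. For $i=1,2$, set
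$$
\bar y_i=(\lambda+\beta)\chi(x_i)-\psi_\theta(x_i)=(\lambda+\beta')\chi(x_i)-\psi_{\theta'}(x_i).
$$
Take $\lambda$ large enough that $\bar y_1>x_1$ and $\bar y_2<-x_2$.

Choose rewards for which action $1$ has probability $1/2$ under $\nabla L(r_s)$, and for which
$$
\lambda\big(w(2)-w(1)\big)>|\bar y_i|+x_i,\qquad i=1,2.
$$
This is possible because $A\ge3$: the rewards of actions $1$ and $2$ can be raised together.

Both agents have $U(i)=\lambda w(i)$ at the absorbing states $i=1,2$. Choose the rows at state $i+2$, supported on $\{1,2\}$, so that
$$
p^\circ U(i+2,a)=U(i)+\bar y_i\pm x_i,
$$
with the plus sign for action $1$ and the minus sign for all other actions. Our inequalities place these numbers between $U(1)$ and $U(2)$, so such rows exist. Equation (1) gives
$$
U(i+2)-U(i)=\frac{\lambda}{\lambda+\beta}\big(\bar y_i+\psi_\theta(x_i)\big)=\lambda\chi(x_i),
$$
and the same value for the second agent. The two solutions thus coincide.

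Finally, hold $r$ and $p^\circ$ fixed, and consider the map
$$
(\lambda',\beta',\hat\beta')\longmapsto\big(U'(2)-U'(1),\ U'(3)-U'(1),\ U'(4)-U'(2)\big),
$$
where $U'$ solves $(\theta',r,p^\circ)$. Its first component is $\lambda'(w(2)-w(1))$. The derivatives of the other two in $(\beta',\hat\beta')$ are
$$
\gamma'\Big(\partial_{\beta'}\psi_{\theta'}(x_i)-\chi(x_i),\ \ \partial_{\hat\beta'}\psi_{\theta'}(x_i)\Big),\qquad i=1,2.
$$
These vectors are independent because (14) differs at $x_1$ and $x_2$. The Jacobian is therefore nonsingular.

By the implicit function theorem, every nearby $(\theta,r,p)$ admits $\theta'\ne\theta$ for which the two solutions differ by a constant. Their behaviors agree, so $(\theta',r)$ is a rival. This neighborhood contains a nonempty open set of triples with full-support dynamics, which completes the proof. ∎
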